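# When Is AUC Decision-Friendly? A Sharp Fourth-Root Law for AUC$_\mu$

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-classifier can be trained by maximizing the ranking metric AUC$_\mu$ and then choosing one decision threshold per class. This procedure presumes that a high AUC$_\mu$ forces good thresholds to exist. In general it does not: with $K$ classes, AUC$_\mu$ can equal one while no thresholds give accuracy above $2/K$. We prove that the presumption holds, for arbitrary labels, when the unlabeled score distribution is within a bounded factor of a log-concave one. The best thresholds then have error at most
$$\mathrm{poly}(K)\cdot(1-\mathrm{AUC}_\mu)^{1/\min\{K,4\}}.$$
The exponent is sharp for every $K$. Moreover, it cannot be improved by any metric that averages over tuples of a fixed size and gives full marks to perfectly classifiable scores. Without a distributional assumption, the best exponent for such metrics is $1/K$. The proof rests on a rigidity theorem for one-vs-one decision regions, obtained by optimal transport. It also gives a threshold rule that needs only class priors, and a sharp stability version of the Saks–Yu theorem from mechanism design.

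## Introduction

The Area Under the ROC Curve (AUC) is a standard objective for imbalanced data because it depends on neither class priors nor a decision threshold. Its use in binary classification is backed by reduction theorems: a good ranking can be converted into a good classifier (Balcan et al. 2008; Narasimhan and Agarwal 2013). Recent transfer bounds between metrics also concern binary labels (Pu, Lian, and Chen 2026).

For several classes, the usual extension is MAUC (Hand and Till 2001; Yang et al. 2021). Gao et al. (2023) observed that MAUC can penalize a scoring function whose thresholded decisions are all correct. They proved that AUC$_\mu$ (Kleiman and Page 2019) never does so, and proposed to maximize AUC$_\mu$ first and fit thresholds afterwards.

Their result says that perfect decisions imply a perfect AUC$_\mu$. Training needs a stable converse: **does a nearly perfect AUC$_\mu$ imply nearly perfect decisions?** The difficulty is that AUC$_\mu$ lets each of the $\binom K2$ class pairs use its own cut-off, whereas the decision rule has only $K-1$ free parameters.

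We observe that the exact version of this question has been studied in mechanism design. A perfect AUC$_\mu$ corresponds to weak monotonicity, and perfect thresholds correspond to cyclic monotonicity (Rochet 1987). Saks and Yu (2005) proved that the two coincide for finitely many outcomes on a convex domain. Their theorem requires every pair of points to be ordered correctly, so it gives no bound for a learned scoring function. To our knowledge, no version tolerating a small fraction of misordered pairs was known. Further related work is discussed in the Appendices.

Our contributions are as follows.

- We bound the error of the best thresholds by a power of $1-\mathrm{AUC}_\mu$ for nearly log-concave scores. The exponent is $1/2$ for two classes, $1/3$ for three, and $1/4$ for every larger number.
- We prove that if one-vs-one cut-offs usually produce a class that wins all its comparisons, then they are close to a single thresholded argmax. This yields a quantitative Saks–Yu theorem.
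- We prove matching lower bounds on the exponents for all metrics based on finitely many examples, with and without log-concavity.

## Ranking and Decision with AUC$_\mu$

This section fixes the definitions and shows what is possible with no assumption on the scores.

### Preliminary

**Notations.** Let $(X,Y)$ be a random example with $Y\in[K]$, $K\ge2$, and priors $\pi_i>0$. A scoring function $f$ gives the score vector $S=f(X)\in\mathbb R^K$. Let $P$ be the law of $S$, and $P_i$ its law given $Y=i$. Write $D_{ij}(s)=s_i-s_j$.

**Ranking risk.** For independent $S\sim P_i$ and $S'\sim P_j$, set
$$\varepsilon_{ij}=\mathbb P\big(D_{ij}(S)<D_{ij}(S')\big)+\tfrac12\mathbb P\big(D_{ij}(S)=D_{ij}(S')\big).$$
Then $\varepsilon_{ij}=\varepsilon_{ji}$, and
$$\varepsilon:=1-\mathrm{AUC}_\mu(f)=\frac1{K(K-1)}\sum_{i\ne j}\varepsilon_{ij}.$$

**Decision risk.** Thresholds $\tau\in\mathbb R^K$ predict class $i$ on the cell
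$$L_i(\tau)=\{s: s_i+\tau_i>s_j+\tau_j\text{ for all }j\ne i\}.$$
Counting ties as errors, define
$$\mathrm{err}(\tau)=\mathbb P(S\notin L_Y(\tau)),\qquad \mathrm{Err}(f)=\inf_\tau\mathrm{err}(\tau).$$
Two correctly classified examples of different classes are correctly ordered. Hence $\varepsilon$ is at most twice the class-balanced error of any thresholds. We study the opposite direction.

### Decision Guarantees for Arbitrary Scores

**Example 1 (Perfect AUC$_\mu$, poor decisions).** Take uniform priors. Let $P_i$ be the point mass at the vector $s^{(i)}$ whose $j$-th coordinate is $2$ for $j<i$, $0$ for $j=i$, and $-3$ for $j>i$. For $i<j$ we have $D_{ij}(s^{(i)})=3>2=D_{ij}(s^{(j)})$, so $\mathrm{AUC}_\mu=1$.

If three classes $i<j<k$ were all predicted correctly, even with favorable tie-breaking, then
$$\tau_j-\tau_i\ge2,\qquad \tau_k-\tau_j\ge2,\qquad \tau_k-\tau_i\le3.$$
This is impossible, so the accuracy is at most $2/K$.

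One could respond by comparing more than two examples at a time. The next definition covers all such choices.

**Definition 1 (Sample metric).** *A labeled sample of scores is* separable *if some thresholds classify all of it correctly. A* sample metric of order $m$ *has the form $M(f)=\mathbb E\,\kappa(\mathcal S)$, where $\mathcal S$ consists of $m$ independent scores from each $P_i$, and the measurable kernel $\kappa$ takes values in $[0,1]$ and equals one on separable samples.*

The last condition is forced by the principle of Gao et al. (2023, Claim 1) that a perfectly classifiable scoring function should score one. To see this, apply the principle to the empirical distribution of a separable sample.

AUC$_\mu$ is a sample metric of order one. So is $\mathrm{Sep}(f)$, the probability that one example from each class forms a separable sample. This is a forced-choice score of the kind used in ROC surface analysis (Scurfield 1996; He and Frey 2008). Rochet's cycle criterion gives it a guarantee.

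**Proposition 1.** *For every distribution, $\mathrm{Err}(f)\le(K-1)(1-\mathrm{Sep}(f))^{1/K}$.*

Theorem 3 below shows that no sample metric has a better exponent. An exponent independent of $K$ therefore requires an assumption.

## From Ranking to Decision

We first state the main bound, then its geometric core, and then two consequences. All proofs are in the Appendices.

### The Decision Guarantee of AUC$_\mu$

A probability measure is *log-concave* if it has a log-concave density on the affine hull of its support.

**Definition 2 (Nearly log-concave scores).** *A probability measure $P$ is* $\Lambda$-log-concave *if $a\nu\le P\le\Lambda a\nu$ for some $a>0$ and some log-concave probability measure $\nu$.*

This condition does not involve the labels, and it is preserved by affine maps (Prékopa 1973; Borell 1975). It holds with $\Lambda=1$ for Gaussian scores of any covariance, and for every affine scoring function on log-concave features. It also allows several modes: a mixture of Gaussians $N(z,\sigma^2I)$ with $\|z\|\le R$ satisfies it with $\Lambda=e^{R^2/(2\sigma^2)}$. Imposing it only on each $P_i$ would not help, by Example 1.

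**Theorem 1 (Fourth-Root Law).** *If $P$ is $\Lambda$-log-concave, then for arbitrary labels and class priors,*
$$\mathrm{Err}(f)\le112\,\Lambda K^{5/2}\,\big(1-\mathrm{AUC}_\mu(f)\big)^{1/\min\{K,4\}}.$$

**Remark 1.** The case $K=2$ is the familiar binary square-root bound. The constant depends on neither the feature dimension, the score covariance, nor the class imbalance. Subtracting a common function of $X$ from all scores changes neither risk, so it suffices to check the hypothesis on centered scores.

### Rigidity of One-vs-One Decisions

Given cut-offs $t_{ij}=-t_{ji}$, class $i$ wins all its comparisons on
$$C_i(t)=\{s:D_{ij}(s)>t_{ij}\text{ for all }j\ne i\}.$$
These cells are disjoint, but may leave a *gap* in which no class wins. The cells $L_i(\tau)$ are the special case $t_{ij}=\tau_j-\tau_i$.

A high AUC$_\mu$ supplies cut-offs for which the true class usually wins, so the gap is small. The main step is to show that a small gap forces the cells to be nearly of the special form.

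**Theorem 2 (Rigidity).** *Let $P$ be $\Lambda$-log-concave, with no $D_{ij}$ almost surely constant. If $P(\bigcup_iC_i(t))\ge1-\gamma$ for some $\gamma>0$, then there is $\tau$ with*
$$\sum_iP\big(C_i(t)\cap L_i(\tau)\big)\ge1-111\,\Lambda K^2\sqrt\gamma .$$

**Remark 2.** The proof chooses $\tau$ so that $L_i(\tau)$ has about the mass of $C_i(t)$, and transports each $C_i(t)$ onto $L_i(\tau)$. An average of antisymmetric matrices is antisymmetric, so the $K$ pieces are still disjoint halfway through the transport. By log-concavity, the halfway distribution nearly equals the original one. Convex test functions then show that little mass can have crossed a decision boundary.

### Decision Thresholds without Labels

The thresholds in Theorem 1 need not be found by minimizing error. One can instead match predicted class frequencies to the priors, a rule used for label distribution adaptation by Shin et al. (2024). Write $p_i(\tau)=P(L_i(\tau))$, and let $\mathrm{TV}$ denote total variation distance.

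**Proposition 2 (Frequency Matching).** *Suppose that no $D_{ij}(S)$ has an atom. Then some $\tau^\pi$ satisfies $p(\tau^\pi)=\pi$. For every $\tau$,*
$$\mathrm{err}(\tau)\le K\,\mathrm{Err}(f)+(K-1)\,\mathrm{TV}(p(\tau),\pi).$$

**Corollary 1 (F1 Guarantee).** *If $P$ is $\Lambda$-log-concave and no $D_{ij}$ is almost surely constant, then*
$$\text{macro-F1}(\tau^\pi)\ge1-\frac{112\,\Lambda K^{5/2}}{\min_i\pi_i}\,\varepsilon^{1/\min\{K,4\}}.$$

The vector $\tau^\pi$ solves a convex problem that involves only the unlabeled scores and the priors.

### Stability of the Saks–Yu Theorem

An agent of type $v\in\mathbb R^n$ values an outcome $a\in\mathbb R^n$ at $\langle a,v\rangle$. An allocation rule is truthful if, for some prices, it always selects an outcome maximizing value minus price.

**Corollary 2 (Quantitative Saks–Yu Theorem).** *Let $v,v'$ be independent types from a $\Lambda$-log-concave distribution with a density on $\mathbb R^n$. Let the rule $A$ take $K\geq 2$ values, each with positive probability, and put*
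$$\omega=\mathbb P\big(\langle A(v)-A(v'),v-v'\rangle<0\big).$$
*Then*
$$\inf_{B\text{ truthful}}\mathbb P\big(A(v)\ne B(v)\big)\le112\,\Lambda K^{5/2}\omega^{1/\min\{K,4\}},$$
*where $B$ uses the same outcomes as $A$. For every $K\ge4$, the exponent $1/4$ is optimal, already for $n=2$.*

## Tightness Analysis

We now show that replacing AUC$_\mu$ with another sample metric cannot improve the exponent.

**Theorem 3 (Lower Bound for All Sample Metrics).** *Fix $K\ge2$ and let $q=\min\{K,4\}$. There are $c,C,h_0>0$, depending only on $K$, with the following property. For each $0<h<h_0$, some problem with uniform priors and log-concave scores satisfies*
$$\mathrm{Err}(f)\ge ch\qquad\text{and}\qquad1-M(f)\le C(mh)^q$$
*for every $m$ and every sample metric $M$ of order $m$. If log-concavity is dropped, the same holds with $q=K$.*

Table 1 lists the largest $\alpha$ for which $\mathrm{Err}=O((1-M)^\alpha)$ holds at fixed $K$.

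| Scores | Metric | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|---|
| Arbitrary | AUC$_\mu$ | $1/2$ | no bound | no bound |
| Arbitrary | best sample metric | $1/2$ | $1/3$ | $1/K$ |
| Log-concave | AUC$_\mu$ | $1/2$ | $1/3$ | $1/4$ |
| Log-concave | best sample metric | $1/2$ | $1/3$ | $1/4$ |

Table 1: Sharp exponents for converting a ranking guarantee into a decision guarantee.

**Remark 3.** Some power of $K$ is necessary in Theorem 1. For even $K$, let $U$ be uniform on $[0,K/2]$. Let two classes share each interval $(j-1,j)$ at random, both with score $jU$. Then $\varepsilon=1/(2K-2)$ and $\mathrm{Err}\ge1/2$, so the constant is $\Omega(K^{1/4})$.

## Conclusion

A high AUC$_\mu$ does not by itself guarantee good decisions. For nearly log-concave scores it does, with the best exponent available to any sample metric, and that exponent stops deteriorating at four classes. Our bounds concern absolute error rather than excess over the Bayes error. Their constants are too large to be numerically informative at typical AUC values, and the optimal dependence on $K$ remains open.

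## References

Archer, A.; and Kleinberg, R. 2014. Truthful Germs Are Contagious: A Local-to-Global Characterization of Truthfulness. *Games and Economic Behavior*, 86.

Ashlagi, I.; Braverman, M.; Hassidim, A.; and Monderer, D. 2010. Monotonicity and Implementability. *Econometrica*, 78.

Aurenhammer, F.; Hoffmann, F.; and Aronov, B. 1998. Minkowski-Type Theorems and Least-Squares Clustering. *Algorithmica*, 20.

Balcan, M.-F.; Bansal, N.; Beygelzimer, A.; Coppersmith, D.; Langford, J.; and Sorkin, G. 2008. Robust Reductions from Ranking to Classification. *Machine Learning*, 72.

Bansil, M.; and Kitagawa, J. 2022. Quantitative Stability in the Geometry of Semi-discrete Optimal Transport. *International Mathematics Research Notices*.

Borell, C. 1975. Convex Set Functions in $d$-Space. *Periodica Mathematica Hungarica*, 6.

Brenier, Y. 1991. Polar Factorization and Monotone Rearrangement of Vector-Valued Functions. *Communications on Pure and Applied Mathematics*, 44.

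Feng, K.; Hong, H.; Li, J.; and Wei, W. 2026. Optimal Allocation and Volume under Surface. arXiv:2609.38875.

Figalli, A.; Maggi, F.; and Pratelli, A. 2009. A Refined Brunn–Minkowski Inequality for Convex Sets. *Annales de l'Institut Henri Poincaré C*, 26.

Frongillo, R.; and Kash, I. 2012. General Truthfulness Characterizations via Convex Analysis. arXiv:1211.3043.

Gao, P.; Xu, Q.; Wen, P.; Shao, H.; He, Y.; and Huang, Q. 2023. Towards Decision-Friendly AUC: Learning Multi-Classifier with AUC$_\mu$. In *AAAI Conference on Artificial Intelligence*.

Hand, D.; and Till, R. 2001. A Simple Generalisation of the Area Under the ROC Curve for Multiple Class Classification Problems. *Machine Learning*, 45.

He, X.; and Frey, E. 2008. The Meaning and Use of the Volume under a Three-Class ROC Surface (VUS). *IEEE Transactions on Medical Imaging*, 27.

Kleiman, R.; and Page, D. 2019. AUC$_\mu$: A Performance Metric for Multi-Class Machine Learning Models. In *International Conference on Machine Learning*.

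McCann, R. 1997. A Convexity Principle for Interacting Gases. *Advances in Mathematics*, 128.

Milionis, J.; and Pires, W. 2026. On Testing the Incentive Compatibility of Single-Parameter Allocation Mechanisms. arXiv:2609.17406.

Narasimhan, H.; and Agarwal, S. 2013. On the Relationship between Binary Classification, Bipartite Ranking, and Binary Class Probability Estimation. In *Neural Information Processing Systems*.

Prékopa, A. 1973. On Logarithmic Concave Measures and Functions. *Acta Scientiarum Mathematicarum*, 34.

Pu, Y.; Lian, D.; and Chen, E. 2026. Beyond Surrogates: A Quantitative Analysis for Inter-Metric Relationships. arXiv:2603.07671.

Rochet, J.-C. 1987. A Necessary and Sufficient Condition for Rationalizability in a Quasi-linear Context. *Journal of Mathematical Economics*, 16.

Saks, M.; and Yu, L. 2005. Weak Monotonicity Suffices for Truthfulness on Convex Domains. In *ACM Conference on Electronic Commerce*.

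Scurfield, B. 1996. Multiple-Event Forced-Choice Tasks in the Theory of Signal Detectability. *Journal of Mathematical Psychology*, 40.

Shin, C.; et al. 2024. OTTER: Effortless Label Distribution Adaptation of Zero-shot Models. arXiv:2404.08461.

Wang, S.; and Wang, X. 2026. One-Third Hölder Stability of Optimal Transport Maps from Log-Concave Sources. arXiv:2611.05534.

Yang, Z.; Xu, Q.; Bao, S.; Cao, X.; and Huang, Q. 2021. Learning with Multiclass AUC: Theory and Algorithms. arXiv:2107.13171.

## Appendices

### A. Related Work

**Monotonicity and truthfulness.** The Saks–Yu theorem has several exact proofs and extensions (Ashlagi et al. 2010; Frongillo and Kash 2012; Archer and Kleinberg 2014). Ashlagi et al. also show that convexity of the domain is essentially necessary, which motivates our hypothesis. Milionis and Pires (2026) test closeness to truthfulness for single-parameter agents, where monotonicity and cyclic monotonicity already coincide.

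**Optimal transport.** Lemma 2 below is McCann's (1997) displacement convexity estimate. Using the slack in a transport argument to prove stability follows Figalli, Maggi, and Pratelli (2009). Lemma 4 is the argument of Aurenhammer, Hoffmann, and Aronov (1998), and the cell comparison in Proposition 2 is a form of an estimate of Bansil and Kitagawa (2022). Stability theorems for optimal maps, such as that of Wang and Wang (2026), compare maps that are already cyclically monotone. Here, closeness to such a map is the conclusion.

**ROC surfaces.** Feng et al. (2026) represent a volume under the ROC surface as the expectation of a U-statistic kernel and develop inference for it. Our question is what a given metric value implies about thresholded decisions.

### B. Proof of Theorem 2

In Lemmas 1–3, $\nu$ is a probability measure on $\mathbb R^d$, $d\ge1$, with a log-concave density $\rho$. Take $\rho$ upper semicontinuous and place the origin at a maximizer. Then
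$$\rho=\rho(0)e^{-V},\qquad V\text{ convex},\qquad V\ge V(0)=0.$$
We work on the convex set $\{V<\infty\}$ and put $\theta=1/(4d)$. For a function $F$, write
$$\Delta F(x,y)=\frac{F(x)+F(y)}2-F\Big(\frac{x+y}2\Big).$$

A nonconstant affine function $\ell$ has a bounded log-concave density $p$ under $\nu$, obtained by integrating $\rho$ over level sets (Prékopa 1973). Call $\ell$ *normalized* if $\sup p=1$. Multiplying $\ell$ by a positive constant achieves this.

**Lemma 1.** *If $\ell$ is normalized, then for all $x$ and all $r>0$,*
$$|\ell(x)-\ell(0)|\le2d+V(x),\tag{1}$$
$$\nu(e^{-\theta V}\le r)\le2r,\qquad\nu(|\ell|\le re^{\theta V})\le6r.\tag{2}$$

*Proof.* For $0<\lambda<1$, let $p_\lambda\ge p$ be the density of $\ell$ under the measure $e^{\lambda V}\nu$. Integrate the inequality
$$e^{-V((1-\lambda)w+\lambda x)}\ge e^{-(1-\lambda)V(w)}e^{-\lambda V(x)}$$
over the hyperplane $\{w:\ell(w)=v\}$. This gives
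$$p\big((1-\lambda)v+\lambda\ell(x)\big)\ge(1-\lambda)^{d-1}e^{-\lambda V(x)}p_\lambda(v).\tag{3}$$
Integrating over $\lambda$ and using $e^{-\lambda}\ge1-\lambda$, we obtain
$$1\ge|\ell(x)-v|\,p(v)\int_0^1(1-\lambda)^{d-1+V(x)}d\lambda=\frac{|\ell(x)-v|\,p(v)}{d+V(x)}.$$
Apply this at $x$ and at $0$ to get $p(v)|\ell(x)-\ell(0)|\le2d+V(x)$. The supremum over $v$ gives (1).

Now take $x=0$ and $\lambda=2\theta$ in (3). Since $(1-2\theta)^d\ge1/2$, we get $p_{2\theta}\le2$. Integrating over $v$ also gives $\int e^{2\theta V}d\nu\le2$. Markov's inequality then gives the first bound in (2). For the second,
$$\nu(|\ell|\le re^{\theta V})\le\nu(|\ell|\le r)+\int_{|v|>r}\frac{r^2}{v^2}\,p_{2\theta}(v)\,dv\le2r+4r.\qquad\square$$

Call a measure $\Gamma$ on pairs $(x,y)$ *admissible* if both marginals are at most $\nu$, and the image of $e^{\Delta V}\Gamma$ under $(x,y)\mapsto(x+y)/2$ is at most $\nu$.

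**Lemma 2.** *Any two measures $\alpha,\beta\le\nu$ of equal mass have an admissible coupling.*

*Proof.* Let $a,b\le\rho$ be their densities. We use the Brenier–McCann theorem (Brenier 1991; McCann 1997, Theorem 4.4). It provides a gradient $T$ of a convex function that pushes $\alpha$ to $\beta$. On a Borel set $\Omega$ of full $\alpha$-measure, $T$ has a symmetric positive semidefinite derivative, and
$$a(x)=b(Tx)\det DT(x).$$

The map $Z(x)=(x+Tx)/2$ is injective because $T$ is monotone. The AM–GM inequality on eigenvalues gives $\det DZ\ge\sqrt{\det DT}$. By the area formula, every Borel set $E$ satisfies
$$\begin{aligned}
\nu(E)&\ge\int_{\Omega\cap Z^{-1}E}\rho(Zx)\det DZ(x)\,dx\\
&\ge\int_{\Omega\cap Z^{-1}E}e^{\Delta V(x,Tx)}\sqrt{\rho(x)\rho(Tx)\det DT(x)}\,dx\\
&\ge\int_{Z^{-1}E}e^{\Delta V(x,Tx)}\,d\alpha(x).
\end{aligned}$$
So the image of $\alpha$ under $x\mapsto(x,Tx)$ is admissible. $\square$

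**Lemma 3 (Little Mass Enters a Polyhedron).** *Let $\Gamma$ be admissible with mass $1-\gamma$, where $\gamma>0$. Let $L=\{\ell_1<0,\dots,\ell_n<0\}$ for nonconstant affine functions $\ell_j$. Then*
$$\Gamma(x\notin L,\ y\in L)\le111\sqrt{nd\gamma}.$$

*Proof.* **Step 1: a bounded test function.** Normalize each $\ell_j$ and put $g=\max_j\ell_j$. Let $A$ be one of the functions $0,\ell_1,\dots,\ell_n$ that is largest at the origin. Define
$$\psi=\max\{g,0\}-A,\qquad\varphi=\exp\big(\theta(\psi/2-V)\big).$$
The function $\psi$ is convex and nonnegative. By (1) and the choice of $A$, it is at most $2(2d+V)$. Therefore
$$e^{-\theta V}\le\varphi\le e^{1/2}<2.\tag{4}$$

**Step 2: an integral bound.** Write $z=(x+y)/2$ and $\bar\varphi=(\varphi(x)+\varphi(y))/2$. By AM–GM, the definition of $\varphi$, and (4),
$$\bar\varphi\,e^{-\theta\Delta\psi/2}\ge\sqrt{\varphi(x)\varphi(y)}\,e^{-\theta\Delta\psi/2}=\varphi(z)e^{-\theta\Delta V}\ge\varphi(z)-2\theta\Delta V.$$
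Hence the nonnegative function $Q=\bar\varphi\,(1-e^{-\theta\Delta\psi/2})$ satisfies
$$Q\le\bar\varphi-\varphi(z)+2\theta\Delta V.$$
We integrate the three terms.

- The marginals of $\Gamma$ are at most $\nu$, so $\int\bar\varphi\,d\Gamma\le\int\varphi\,d\nu$.
- The midpoint image of $\Gamma$ is at most $\nu$ and has mass $1-\gamma$, so $\int\varphi(z)\,d\Gamma\ge\int\varphi\,d\nu-2\gamma$.
- Admissibility gives $\int\Delta V\,d\Gamma\le\int(e^{\Delta V}-1)\,d\Gamma\le\gamma$.

Thus
$$\int Q\,d\Gamma\le3\gamma.\tag{5}$$

**Step 3: entering $L$ makes $Q$ large.** Suppose $x\notin L$ and $y\in L$, so $g(x)\ge0>g(y)$. Since $g$ is convex and $A$ is affine,
$$\Delta\psi\ge\frac{g(x)}2-\max\Big\{\frac{g(x)+g(y)}2,0\Big\}=\frac{|g(w)|}2,$$
where $w\in\{x,y\}$ minimizes $|g|$. Using (4) and $1-e^{-s}\ge s/2$ on $[0,1]$, we get
$$Q\ge\frac{\theta}{16}\,e^{-\theta V(w)}\min\{1,|g(w)|\}.$$

Call a point *bad* if $e^{-\theta V}\min\{1,|g|\}\le r$ there. At a bad point, either $e^{-\theta V}\le r$ or some $|\ell_j|\le re^{\theta V}$. By (2), bad points have $\nu$-measure at most $2r+6nr\le8nr$. If neither $x$ nor $y$ is bad, then $Q\ge r/(64d)$. By (5),
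$$\Gamma(x\notin L,\ y\in L)\le16nr+\frac{192\,d\gamma}r.$$
Take $r=\sqrt{12d\gamma/n}$ and note that $32\sqrt{12}<111$. $\square$

**Lemma 4.** *Suppose that no $D_{ij}(S)$ has an atom. For every probability vector $b$ with positive entries, some $\tau$ satisfies $\mathbb P(S\in L_i(\tau))=b_i$ for all $i$.*

*Proof.* The function
$$\Phi(\tau)=\mathbb E\big[\max_i(S_i+\tau_i)-\max_iS_i\big]-\langle b,\tau\rangle$$
is finite, convex, and unchanged by adding a constant to all $\tau_i$. Ties are null, so it is differentiable with $\partial_i\Phi=\mathbb P(S\in L_i(\tau))-b_i$. For nonconstant $\tau$, dominated convergence gives
$$\lim_{\lambda\to\infty}\Phi(\lambda\tau)/\lambda=\max_i\tau_i-\langle b,\tau\rangle>0.$$
Hence $\Phi$ attains its minimum, and its gradient vanishes there. $\square$

*Proof of Theorem 2.* It suffices to treat $P=\nu$ log-concave. Indeed, if $a\nu\le P\le\Lambda a\nu$, then $a\le1$ and the gap has $\nu$-measure at most $\gamma/a$. The exceptional set obtained for $\nu$ then has $P$-measure at most
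$$\Lambda a\cdot111K^2\sqrt{\gamma/a}\le111\Lambda K^2\sqrt\gamma.$$
We may also assume $\gamma<1$.

Identify the affine hull of the support with $\mathbb R^d$, where $1\le d\le K$. Every $D_{ij}$ is a nonconstant affine function there, so it has no atoms.

Write $C_i=C_i(t)$. Choose $c\le1$ so that the measures $\alpha_i=c\,\nu|_{C_i}$ have total mass $1-\gamma$, and let $m_i$ be the mass of $\alpha_i$. By Lemma 4, there are cells $L_i=L_i(\tau)$ with $\nu(L_i)=m_i+\gamma/K$. Let $\beta_i\le\nu$ be the multiple of $\nu|_{L_i}$ with mass $m_i$. Lemma 2 gives an admissible coupling $\Gamma_i$ of $\alpha_i$ and $\beta_i$.

We claim that $\Gamma=\sum_i\Gamma_i$ is admissible. The $C_i$ are disjoint, as are the $L_i$, so both marginals are at most $\nu$. If $x\in C_i$ and $y\in L_i$, then
$$\frac{x+y}2\in C_i(t'),\qquad t'_{ij}=\frac{t_{ij}+\tau_j-\tau_i}2.$$
The matrix $t'$ is antisymmetric, so the cells $C_i(t')$ are disjoint. The midpoint images of the measures $e^{\Delta V}\Gamma_i$ therefore live on disjoint sets, and each is at most $\nu$. This proves the claim.

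Lemma 3 now gives
$$\alpha_i(L_i^c)\le\Gamma(x\notin L_i,\ y\in L_i)\le111\sqrt{(K-1)K\gamma}\le111(K-\tfrac12)\sqrt\gamma.$$
Summing over $i$,
$$\sum_i\nu(C_i\cap L_i)\ge\sum_i\alpha_i(L_i)\ge1-\gamma-111K(K-\tfrac12)\sqrt\gamma\ge1-111K^2\sqrt\gamma.\qquad\square$$

### C. Proof of Theorem 1

If some $D_{ij}$ is almost surely constant, then $\varepsilon_{ij}=\varepsilon_{ji}=1/2$. So $\varepsilon\ge K^{-2}$ and the bound exceeds one. Otherwise, no $D_{ij}$ has an atom under $P$ or any $P_k$.

Put $w_{ij}=\pi_i\pi_j\varepsilon_{ij}$ and $\delta=\sum_{i\ne j}\sqrt{w_{ij}}$. We prove that, for every $\eta>0$,
$$\delta\le K\sqrt\eta\quad\Longrightarrow\quad\mathrm{Err}(f)\le112\,\Lambda K^{5/2}\eta^{1/\min\{K,4\}}.\tag{6}$$
Cauchy–Schwarz gives $\delta\le K\sqrt\varepsilon$, so the theorem follows by letting $\eta\downarrow\varepsilon$. We may assume $\eta<1$.

**Pairwise cut-offs.** For every real $v$, the definition of $\varepsilon_{ij}$ gives
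$$\mathbb P(Y=i,\ D_{ij}\le v)\cdot\mathbb P(Y=j,\ D_{ij}\ge v)\le w_{ij}.\tag{7}$$
For $i<j$, continuity gives a value $v=t_{ij}$ at which the two factors are equal. Both are then at most $\sqrt{w_{ij}}$. With $t_{ji}=-t_{ij}$, a union bound yields
$$\mathbb P(S\notin C_Y(t))\le\delta.\tag{8}$$

**Two classes.** The cells $C_i(t)$ are threshold cells, so (8) proves (6).

**Four or more classes.** Put $\gamma=K\sqrt\eta$. We may assume $\gamma\le1$, since (6) is otherwise trivial. By (8), the gap has probability at most $\gamma$. Theorem 2 gives $\tau$ with
$$\mathrm{err}(\tau)\le\gamma+111\Lambda K^2\sqrt\gamma\le112\Lambda K^{5/2}\eta^{1/4}.$$

**Three classes.** Here we unbalance the two factors in (7) to make the gap smaller. Take indices modulo three and put $u_k=D_{k,k+1}(S)$, so $\sum_ku_k=0$. Cut-offs $t_k=t_{k,k+1}$ have cells
$$C_k=\{u_k>t_k,\ u_{k-1}<t_{k-1}\}.$$
These are threshold cells when $\sum_kt_k=0$.

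Let $\xi=\frac94\eta^{1/3}$ and define the closed intervals
$$I_k=\{v:\ \mathbb P(Y=k,\ u_k\le v)\le\xi,\ \ \mathbb P(Y=k+1,\ u_k\ge v)\le\xi\}.$$
They are nonempty because $\sum_k\sqrt{w_{k,k+1}}=\delta/2\le\frac32\sqrt\eta\le\xi$. Any choice of $t_k\in I_k$ has $\mathbb P(S\notin C_Y)\le6\xi$. If $0\in I_1+I_2+I_3$, then $\mathrm{Err}(f)\le6\xi$ and we are done.

Otherwise this sum of intervals lies on one side of zero. Reversing the cyclic order if necessary, assume that it is positive. Then each $t_k=\min I_k$ is finite, and $\sum_kt_k>0$. Minimality and continuity give $\mathbb P(Y=k+1,\ u_k\ge t_k)=\xi$. By (7),
$$\mathbb P(Y=k,\ u_k\le t_k)\le w_{k,k+1}/\xi.$$
The three inequalities $u_k>t_k$ cannot hold together. Up to a null set, the gap is therefore $\{u_k<t_k\text{ for all }k\}$. Splitting it by label bounds its probability by
$$\frac1\xi\sum_kw_{k,k+1}\le\frac{9\eta}{4\xi}=\eta^{2/3}.$$
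Theorem 2 gives $\mathrm{Err}(f)\le6\xi+999\Lambda\eta^{1/3}$, which implies (6). $\square$

### D. Proof of Theorem 3

Constants in this appendix depend only on $K$. In each construction we exhibit $q$ threshold vectors whose error events $E_1,\dots,E_q$ satisfy
$$\mathbb P\Big(\bigcap_{k\in J}E_k\Big)=O(h^{|J|})\qquad\text{for all nonempty }J\subseteq[q].\tag{9}$$
This gives the bound on $M$. A nonseparable sample must contain, for each $k$, an example in $E_k$. There are $(mK)^q$ ways to assign these events to sample positions. By independence and (9), each assignment occurs with probability $O(h^q)$, since conditioning on a class costs at most a factor $K$. Hence
$$1-M(f)\le\mathbb P(\mathcal S\text{ is not separable})=O((mh)^q).$$

**Two classes.** Let $S=(U,0)$ with $U$ uniform on $[-1,1]$. The label is $1$ if $U>h$, is $2$ if $U<-h$, and is a fair coin otherwise. Every rule has error at least $h/2$. The cut-offs $h$ and $-h$ have disjoint error events of probability $h/2$, up to null sets. This gives (9).

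**Three classes.** Let $S$ be standard Gaussian in $\mathbb R^3$, with $u_k$ as in Appendix C. Assign label $k$ on $C_k=\{u_k>h,\ u_{k-1}<h\}$. On the remaining region $T=\{u_1,u_2,u_3<h\}$, assign a uniform label. The priors are uniform by symmetry. The region $T$ is a triangle of size $O(h)$ in the plane $\sum_ku_k=0$, so $P(T)=O(h^2)$.

Any threshold vector has cut-offs summing to zero, so some cut-off satisfies $t_k\le0$. It then misclassifies
$$\{0<u_k<h,\ u_{k+1}>h\}\subseteq C_{k+1},$$
which has probability $\Omega(h)$.

Let rule $k$ use $t_k=-2h$ and set the other two cut-offs to $h$. It predicts $k$ on $T$. Outside $T$, it errs only on $C_{k+1}\cap\{u_k\ge-2h\}$. Thus each $E_k$ has probability $O(h)$, any two meet only over $T$, and all three have null intersection. This gives (9).

**Four or more classes.** Let $h\le1/4$. Take $(U,x_2)$ uniform on $[-1,1]\times[-1,K/2-1]$ and put $x_1=U+2hx_2$. Then $(x_1,x_2)$ is uniform on a parallelogram of area $K$. On $|x_2|<1$, arrange four classes like two offset rows of bricks:

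| Class | Region | Score |
|---|---|---|
| 1 | $x_2>0,\ x_1>h$ | $x_1+x_2$ |
| 2 | $x_2>0,\ x_1<h$ | $-x_1+x_2$ |
| 3 | $x_2<0,\ x_1<-h$ | $-x_1-x_2$ |
| 4 | $x_2<0,\ x_1>-h$ | $x_1-x_2$ |

For $1\le j\le K-4$, class $4+j$ occupies the slab $\frac{j+1}2<x_2<\frac{j+2}2$ and has score $R\sum_{l=1}^j(x_2-\frac{l+1}2)$. The large number $R$ is chosen below. Each class has area one, and all scores are affine. So the priors are uniform and $P$ is log-concave.

Under any thresholds there are numbers $a,a',b,b'$ such that:

- 1 beats 2 iff $x_1>a$, and 4 beats 3 iff $x_1>a'$;
- 1 beats 4 iff $x_2>b$, and 2 beats 3 iff $x_2>b'$;
- 1 beats 3 iff $x_1+x_2>a+b'$, and 2 beats 4 iff $x_2-x_1>b-a$.

The attainable quadruples are exactly those with $a-a'=b-b'$. The label boundaries correspond to $(h,-h,0,0)$, which violates this equation by $2h$. So every threshold vector misplaces one of the four boundaries by at least $h/2$. It then misclassifies a rectangle with sides $h/2$ and $1/4$ inside $[-\frac12,\frac12]^2$, a square contained in the parallelogram. Thus $\mathrm{Err}(f)\ge h/(8K)$ for every $R$.

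The six comparisons give the following error events among the first four classes:

| Rule | $(a,a',b,b')$ | Error event |
|---|---|---|
| 1 | $(-h,-h,0,0)$ | $\{Y=2,\ x_1\ge-h\}$ |
| 2 | $(h,h,0,0)$ | $\{Y=4,\ x_1\le h\}$ |
| 3 | $(h,-h,2h,0)$ | $\{Y=1,\ x_2\le2h\}\cup\{Y=2,\ x_2-x_1\le h\}$ |
| 4 | $(h,-h,0,-2h)$ | $\{Y=3,\ x_2\ge-2h\}\cup\{Y=4,\ x_2-x_1\ge-h\}$ |

Each event has area $O(h)$. Events 1 and 3 meet within a triangle of area $2h^2$, as do events 2 and 4. All other pairs involve different labels and are disjoint. In particular, all triple intersections are empty.

Give the remaining classes threshold zero. As $R\to\infty$, at almost every point with $x_2>1$ the correct class eventually wins under all four rules. At every point with $x_2<1$, the additional classes eventually lose to each of the first four. Choose $R$ so that the exceptions have total probability at most $h^4$. Then (9) holds with $q=4$.

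**Arbitrary scores.** Take uniform priors and indices modulo $K$. Under $P_i$, let $s_i=0$ and let all other coordinates be $-3K$. With probability $h$, change $s_{i+1}$ to $1$.

Classifying all $K$ changed points correctly would require $\tau_i>\tau_{i+1}+1$ around a cycle. Hence $\mathrm{Err}(f)\ge h/K$. Let rule $k$ use $\tau_{k+j}=-2j$ for $j=1,\dots,K$. Its only error is the changed point of class $k$. These $K$ error events are disjoint, so (9) holds with $q=K$. $\square$

### E. Remaining Proofs

**Proposition 1.** The case $\mathrm{Sep}(f)=0$ is trivial. Otherwise, take $\xi\in(0,1)$ with $\xi^K>1-\mathrm{Sep}(f)$. Choose quantiles $v_{ij}$ with
$$P_i(D_{ij}<v_{ij})\le\xi\le P_i(D_{ij}\le v_{ij}).$$
Suppose that the $v_{ij}$ have a nonpositive sum along some simple directed cycle. With probability at least $\xi^K$, independent scores $S^{(i)}\sim P_i$ satisfy $D_{ij}(S^{(i)})\le v_{ij}$ on all its edges. Such a sample is not separable, because correct classification gives $D_{ij}(S^{(i)})>\tau_j-\tau_i$, and these right-hand sides sum to zero. This contradicts the choice of $\xi$.

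All cycle sums are therefore positive, and remain so when the weights are decreased slightly. Shortest-path distances for the decreased weights give $\tau$ with $\tau_j-\tau_i<v_{ij}$ for all $i\ne j$. A union bound gives $\mathrm{err}(\tau)\le(K-1)\xi$. Let $\xi$ decrease to $(1-\mathrm{Sep}(f))^{1/K}$. $\square$

For $K=2$ we have $1-\mathrm{Sep}\le2\varepsilon$, which gives the first entry of Table 1.

**Proposition 2.** Lemma 4 gives $\tau^\pi$. Fix $\tau$ and $\tau'$, and order the classes by decreasing $\tau_i-\tau'_i$. Outside a null set, replacing $\tau'$ by $\tau$ can only move a prediction to an earlier class.

For each $k<K$, no mass leaves the first $k$ classes. The mass entering them is therefore at most $\mathrm{TV}(p(\tau),p(\tau'))$. Every changed prediction enters one of these $K-1$ sets, so
$$\mathrm{err}(\tau)\le\mathrm{err}(\tau')+(K-1)\,\mathrm{TV}(p(\tau),p(\tau')).$$
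Now use $\mathrm{TV}(p(\tau'),\pi)\le\mathrm{err}(\tau')$ and the triangle inequality, and take the infimum over $\tau'$. $\square$

**Corollary 1.** Since $p(\tau^\pi)=\pi$, precision equals recall in each class, and both equal its F1 score. Hence
$$1-\text{macro-F1}(\tau^\pi)=\frac1K\sum_iP_i\big(L_i(\tau^\pi)^c\big)\le\frac{\mathrm{err}(\tau^\pi)}{K\min_i\pi_i}.$$
Apply Proposition 2 and Theorem 1. $\square$

**Corollary 2.** Let $a_1,\dots,a_K$ be the outcomes. Set $S_i=\langle a_i,v\rangle$, and let $Y=i$ when $A(v)=a_i$. The scores are $\Lambda$-log-concave, and their differences have no atoms. Truthful rules are, up to ties, the threshold rules with prices $-\tau_i$.

We have $\omega=\sum_{i\ne j}w_{ij}$, so Cauchy–Schwarz gives $\delta\le K\sqrt\omega$. The bound follows from (6). For optimality, the brick construction in Appendix D is a deterministic allocation rule in the plane, once the constant terms of its scores are absorbed into prices. It has $\omega\le\varepsilon=O(h^4)$ and distance at least $h/(8K)$ from every truthful rule. $\square$

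**Gaussian mixtures.** We verify the example after Definition 2. By scaling, take $\sigma=1$. The density is proportional to $e^{-\|s\|^2/2+G(s)}$, where
$$G(s)=\log\mathbb E_z\,e^{\langle z,s\rangle-\|z\|^2/2}$$
is $R$-Lipschitz. Its Moreau envelope $G_1(s)=\inf_w\{G(w)+\|s-w\|^2/2\}$ satisfies $G-R^2/2\le G_1\le G$. The function $\|s\|^2/2-G_1(s)$ is a supremum of affine functions, so it is convex. The mixture density is thus within a factor $e^{R^2/2}$ of a log-concave function, as Definition 2 requires. $\square$
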